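# Minimax Weights for Adaptive Importance Sampling without a Power Law

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive importance sampler produces $K$ unbiased and uncorrelated estimates whose variances $v_k$ are unknown. Owen and Zhou showed that weights proportional to $\sqrt k$ lose at most a factor $9/8$ against the best weights when $v_k\propto k^{-y}$ with $0\le y\le1$, and that no other power of $k$ does better. We remove the power law restriction from both the variances and the weights. The rate $y$ may change arbitrarily from stage to stage within $[0,R]$. For $R\le2$ we find the unique minimax weights for every $K$, and for all $R$ we find asymptotically minimax ones. For large $R$ the loss falls from about $R/4$ to about $R/\log R$. We also prove that the square root rule keeps its $9/8$ bound on the larger class, and is optimal among all weight sequences that do not depend on $K$.

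## 1 Introduction

We study the final step in an adaptive Monte Carlo computation of

$$I=\int_{(0,1)^d}f(x)\,dx. \tag{1}$$

The sampler runs for $K$ stages. Each stage draws from a density fitted to the earlier data, and returns an estimate $\hat I_k$ with variance $v_k$. These estimates must then be pooled.

Weights proportional to $1/v_k$ would be best, but the $v_k$ are hard to estimate when $f$ is spiky. Owen & Zhou (1999) therefore recommend fixed weights proportional to $\sqrt k$. Their Theorem 4 assumes that $v_k\propto k^{-y}$ for some $y\in[0,1]$. It shows that this rule raises the variance by a factor of at most $9/8$, and that it is minimax among weights of the form $k^x$.

A real sampler may improve quickly, stall, and improve again after finding another spike. Nor is there any reason to confine the weights to powers of $k$. Owen & Zhou (2020, Section 8) accordingly pose the problem of finding minimax weights over a well motivated convex set of variance profiles.

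This paper solves that problem for the profiles that never increase, and never decrease faster than $k^{-R}$ does. The solution has the form

$$\omega_k\propto\frac{k^R}{k^R+c}, \tag{2}$$

where $c$ comes from a one dimensional minimization. It is exactly minimax for every $K$ when $R\le2$, and asymptotically minimax for every $R$.

The paper is arranged as follows. Section 2 reviews earlier work and Section 3 defines the variance model. Section 4 states the results. It treats weights chosen without and with knowledge of $K$, extends the lower bound to nonlinear unbiased estimates, and gives an asymptotic solution for a second convex set proposed by Owen & Zhou (2020). Section 5 has examples and Section 6 has conclusions. The longer proofs are in the Appendix.

## 2 Literature survey

We describe fixed weights first, then weights computed from the sample, and then the tools that we borrow.

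### 2.1 Fixed weights

The closest work is Owen & Zhou (2020), which proves the $9/8$ bound in full. For profiles other than power laws, its evidence on the square root rule is numerical. For $v_k\propto k^{-y}$ with $0\le y\le R$ it proposes weights $k^{R/2}$, and computes their limiting worst case inefficiency

$$B(R)=\frac{(R+2)^2}{4(R+1)}. \tag{3}$$

That this limit is also a bound for every $K$ is proved there for $R=1$.

Hamilton, Lai, Zhao, Maji & Sheldon (2025) carry the $9/8$ bound over to sampling without replacement, again under a power law for the gain from adaptation. The cost of incorrect weights in a mean was studied much earlier by Tukey (1948). Bounds of that kind, like the Kantorovich inequality, depend on the range of the ratio of used to ideal weights. In our problem that range is unbounded as $K$ grows.

### 2.2 Sample dependent weights

VEGAS (Lepage 1978) weights the stages using estimated variances. Delyon & Portier (2018) use the sample to discount poor early stages. Cornuet, Marin, Mira & Robert (2012) reweight old points using later densities. These methods give up exact unbiasedness.

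### 2.3 Tools

Chebyshev's inequality for similarly ordered functions, and the majorization inequality, are in Hardy, Littlewood & Pólya (1952). Our lower bounds at a given $K$ use the standard device of a least favorable mixture. The lower bound in Theorem 1 was suggested by the way a reverse Hölder inequality limits growth, as in D'Apuzzo & Sbordone (1990). Theorem 4 applies the known principle that unbiasedness over a rich family leaves little room for nonlinear estimates. See Halmos (1946), Hansen (2022), Pötscher & Preinerstorfer (2022) and Lei & Wooldridge (2022).

## 3 Adaptive importance sampling

### 3.1 Inefficiency

We assume that $\hat I_k$ has conditional mean $I$ given the earlier stages, and unconditional variance $v_k\in(0,\infty)$. The $\hat I_k$ are then uncorrelated (Owen & Zhou 1999, Section 4.2). For constants $w_k$ with nonzero sum, put $\omega_k=w_k/\sum_l w_l$. The estimate $\sum\omega_k\hat I_k$ is unbiased with variance $\sum\omega_k^2v_k$. The smallest such variance is $1/\sum v_k^{-1}$, so the inefficiency of $w$ is

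$$\rho_K(w,v)=\frac{\left(\sum w_k^2v_k\right)\left(\sum v_k^{-1}\right)}{\left(\sum w_k\right)^2}. \tag{4}$$

Sums over $k$ run from $1$ to $K$ unless stated otherwise.

### 3.2 Variance profiles

Fix $R>0$ and write $b_k=k^R$ and $S_K=\sum b_k$. Our model is the convex cone

$$\mathcal V_K(R)=\{v\in(0,\infty)^K:\ v_k\text{ is nonincreasing and }b_kv_k\text{ is nondecreasing}\}. \tag{5}$$

Equivalently, $v_{k+1}/v_k=(k/(k+1))^{y_k}$ with a separate rate $y_k\in[0,R]$ at each step. The power laws are the case of equal $y_k$. The two extreme power laws are denoted $v=1$ and $v=1/b$. The minimax inefficiency is

$$\rho_K^*(R)=\min_w\max_{v\in\mathcal V_K(R)}\rho_K(w,v).$$

The inefficiency is convex in $(y_1,\dots,y_{K-1})$. For power laws this leaves two candidates for the worst case. For (5) it leaves $2^{K-1}$.

## 4 Minimax weights

### 4.1 Weights that do not depend on $K$

The square root rule uses one infinite sequence $w_1,w_2,\dots$ for all $K$. Here we optimize over all real sequences with nonzero partial sums.

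**Theorem 1** *For every $R>0$,*

$$\min_{w_1,w_2,\dots}\ \sup_{1\le K<\infty}\ \max_{v\in\mathcal V_K(R)}\rho_K(w,v)=B(R), \tag{6}$$

*and $w_k=k^{R/2}$ attains the minimum. Moreover, every sequence satisfies*

$$\limsup_{K\to\infty}\ \max\{\rho_K(w,1),\rho_K(w,1/b)\}\ge B(R). \tag{7}$$

**Proof:** See the Appendix. $\square$

Because $B(1)=9/8$, this contains Theorem 4 of Owen & Zhou (1999). The minimum over one exponent has become a minimum over all sequences, and the maximum over one exponent has become a maximum over the cone (5).

### 4.2 Weights that depend on $K$

By (7), any improvement on $B(R)$ has to use the value of $K$. That value is available when the estimates are pooled. For $c>0$ define

$$\Phi_K(c)=\Big(\frac1K+\frac c{S_K}\Big)\sum\frac{k^R}{k^R+c},\qquad \Phi(c)=\big(1+(R+1)c\big)\int_0^1\frac{t^R}{t^R+c}\,dt. \tag{8}$$

Let $c_K$ and $c_*$ be minimizers of these functions. The Appendix shows that they exist. Put $C_K(R)=1/\Phi_K(c_K)$ and $C(R)=1/\Phi(c_*)$. The next theorem is our main result.

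**Theorem 2** *Let $0<R\le2$ and $K\ge2$. Then*

$$\rho_K^*(R)=C_K(R)\le C(R)<B(R). \tag{9}$$

*The minimax weights are unique, and are given by (2) with $c=c_K$.*

**Theorem 3** *For every $R>0$, $\rho_K^*(R)\to C(R)$ as $K\to\infty$. The weights (2) with $c=c_*K^R$ attain this limit. As $R\to\infty$,*

$$C(R)\sim\frac R{\log R},\qquad\text{while}\qquad B(R)\sim\frac R4. \tag{10}$$

**Proof:** See the Appendix for both theorems. $\square$

The weights (2) grow like $k^R$ at first, which protects against very noisy early stages. They then level off, which protects against a sampler that never improves. The proof of Theorem 2 shows that the two extreme power laws are least favorable. Thus letting the rate vary costs nothing in the minimax sense.

### 4.3 Nonlinear estimates

Suppose that $\hat I_k$ is the average of $n$ sampled ratios $Y_{k1},\dots,Y_{kn}$. One might hope to beat $\rho_K^*(R)$ by learning the weights from these values, perhaps with sample splitting to avoid bias. Under our moment assumptions alone this is impossible, even for independent stages.

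Let $\mathcal P$ contain the laws under which the $Y_{ki}$ are independent, take values in $\{-1,0,1\}$, share a mean $\mu$, are identically distributed within stages, and have $(V(Y_{k1}))_{k\le K}\in\mathcal V_K(R)$.

**Theorem 4** *Let $T$ be any function of the $Y_{ki}$ with $E(T)=\mu$ throughout $\mathcal P$. Then*

$$\sup_{\mathcal P}\ V(T)\sum\frac n{V(Y_{k1})}\ \ge\ \rho_K^*(R).$$

**Proof:** Write $P(Y_{ki}=\pm1)=(q_k\pm\mu)/2$. Then $E(T)-\mu$ is a polynomial in $(\mu,q_1,\dots,q_K)$. It vanishes near the point $\mu=0$, $q_k=k^{-R/2}/2$, so it vanishes identically. Its constant term gives $T(0)=0$.

Let $e_{ki}$ be the array with a single $1$ in position $ki$ and zeros elsewhere, and let $t_k^\pm=\sum_iT(\pm e_{ki})$. The linear terms give

$$\tfrac12\sum\big[(q_k+\mu)t_k^++(q_k-\mu)t_k^-\big]=\mu.$$

Hence $t_k^-=-t_k^+$ and $\sum t_k^+=1$.

Now take $v\in\mathcal V_K(R)$, $\mu=0$ and $q_k=\epsilon v_k$. Keeping only the arrays $\pm e_{ki}$ in $E(T^2)$, and using Cauchy–Schwarz,

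$$V(T)\ge(1-O(\epsilon))\sum_k\frac{\epsilon v_k}2\sum_i\big[T(e_{ki})^2+T(-e_{ki})^2\big]\ge(1-O(\epsilon))\frac\epsilon n\sum(t_k^+)^2v_k .$$

Letting $\epsilon\to0$ shows that the supremum is at least $\rho_K(t^+,v)$. Maximizing over $v$ completes the proof. $\square$

The difficult cases here are rare spikes, for which the sample says almost nothing about the variances.

### 4.4 Convex profiles

Owen & Zhou (2020, Section 6) propose another set of profiles,

$$\mathcal D_K=\{v:\ v_1=1,\ v_k\ge1/k,\ v_k\text{ is nonincreasing and convex in }k\}.$$

They leave open the worst case of the square root rule on $\mathcal D_K$. Their simulations, with $K\le20$, found no inefficiency above $1.3$.

**Theorem 5** *As $K\to\infty$,*

$$\max_{v\in\mathcal D_K}\rho_K(\sqrt k,v)\sim\frac{3K}{64},\qquad\text{and}\qquad\min_w\max_{v\in\mathcal D_K}\rho_K(w,v)\sim\sqrt{\frac K{108}}. \tag{11}$$

*With $m=\lceil\sqrt{3K}\rceil$, the second rate and constant are attained by $w_{K-j}=1/\max\{1,(j/m)^{3/2}\}$ for $0\le j\le K^{3/4}$, and $w_{K-j}=0$ for larger $j$.*

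**Proof:** See the Appendix. $\square$

So no choice of fixed weights has bounded inefficiency on $\mathcal D_K$. The condition $v_k\ge1/k$ limits the total improvement up to stage $k$, but it allows a very large relative improvement over a few late stages. The cone (5) excludes this.

## 5 Examples

### 5.1 Floors and plateaus

The cone $\mathcal V_K(1)$ is closed under sums, maxima and minima. It contains $\sigma^2+\tau^2k^{-y}$ for $0\le y\le1$. This describes a sampler whose family of densities cannot match the integrand exactly. The cone also contains $1/\log(k+1)$, and every profile that alternates between plateaus and stretches proportional to $1/k$.

Owen & Zhou (2020) checked numerically the profiles with up to 100 stages of decay followed by up to 100 stages of plateau. Theorem 1 proves the bound $9/8$ for any number of plateaus of any lengths. Theorem 2 lowers that bound to $C(1)$.

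### 5.2 Values of the constants

Table 1 compares the two rules. For $R=1$ the function to be minimized is $\Phi(c)=(1+2c)(1-c\log(1+1/c))$.

| | $R=1$ | $R=2$ | $R=10$ |
|---|---|---|---|
| $B(R)$ | 1.125 | 1.333 | 3.27 |
| $C(R)$ | 1.116 | 1.290 | 2.62 |
| $c_*$ | 0.29 | 0.16 | 0.027 |

Table 1: Limiting worst case inefficiency over $\mathcal V_K(R)$, rounded. The first row is for weights $k^{R/2}$. The second is for weights $k^R/(k^R+c_*K^R)$. The second and third rows come from numerical minimization of (8).

## 6 Discussion

The guarantee for the square root rule does not need a power law. It needs only that the variance never rises and never falls faster than $1/k$. Under that condition no single sequence of weights has a better guarantee, and knowing $K$ improves the guarantee by less than one percent. For wider ranges of rates, the weights (2) improve on every single sequence by a factor that grows without bound.

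We have not determined $\rho_K^*(R)$ at finite $K$ when $R>2$. There we prove the lower bound $C_K(R)$, the upper bound $B(R)$ and the limit $C(R)$. Theorem 4 concerns unbiased functions of the sampled ratios. It does not cover biased estimates, methods that reevaluate the sampling densities, or models that also control higher moments.

## Appendix: Proofs of Theorems 1, 2, 3 and 5

We begin with four lemmas. The first is the familiar monotone form of l'Hôpital's rule. The third reduces the search for the worst profile to $K$ candidates, and the fourth reduces it to two. Throughout, $b_0=0$, $\Delta_k=b_{k+1}-b_k$, and

$$\alpha_k=\frac{kb_k-(k-1)b_{k-1}}{b_k}=(R+1)\int_0^1(1-\tau/k)^R\,d\tau,$$

which increases with $k$.

**Lemma 1** *If the ratio of two positive sequences is monotone, then the ratio of their initial sums and the ratio of their tail sums are monotone in the same direction. The same holds for integrals.*

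**Proof:** Each ratio of sums is a weighted average of the termwise ratios. Extending the range brings in a term lying on one side of all those already included. $\square$

**Lemma 2** *Let $z_k=Kb_k/S_K$, and let $\phi$ be continuous and concave on $[0,\infty)$. Then*

$$\frac1K\sum\phi(z_k)\ge\int_0^1\phi\big((R+1)t^R\big)\,dt,$$

*and the left side converges to the right side as $K\to\infty$.*

**Proof:** Let $\hat z_k$ be the average of $(R+1)t^R$ over $[(k-1)/K,k/K]$. Both $z$ and $\hat z$ increase and sum to $K$, and $\hat z_k/z_k\propto\alpha_k$ increases. By Lemma 1 the initial sums of $\hat z$ are at most those of $z$. Thus $\hat z$ majorizes $z$, and $\sum\phi(z_k)\ge\sum\phi(\hat z_k)$. Jensen's inequality on each subinterval gives the bound. The limit follows from convergence of Riemann sums. $\square$

**Lemma 3** *Let $w_k>0$. Suppose that $m_k=w_k^2/b_k$ is nondecreasing for $k\le\ell$ and nonincreasing for $k\ge\ell$. Then the maximum of $\rho_K(w,v)$ over $\mathcal V_K(R)$ is attained at one of the profiles*

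$$v^{(j)}_k=1/\max(b_k,b_j),\qquad j=1,\dots,K.$$

**Proof:** Write $p=1/v$, $Q=\sum w_k^2/p_k$ and $P=\sum p_k$. Let $p$ maximize $QP$ over the compact set where $p_1=1$ and $1\le p_{k+1}/p_k\le b_{k+1}/b_k$. Regard each sequence as a step function on $(0,K]$, taking its $k$'th value on $(k-1,k]$. Define

$$D(t)=\int_0^t\Big(\frac{w^2}{Qp}-\frac pP\Big).$$

This function is continuous, is linear between consecutive integers, and vanishes at $0$ and $K$.

Multiplying $p_{k+1},\dots,p_K$ by $e^\epsilon$ changes only the $k$'th ratio. The derivative of $\log(QP)$ at $\epsilon=0$ is $D(k)$. Therefore $D(k)>0$ forces $p_{k+1}/p_k=b_{k+1}/b_k$, and $D(k)<0$ forces $p_{k+1}=p_k$.

Cut $(0,K]$ at the integer zeros and the isolated zeros of $D$. This gives finitely many intervals $J$, with $D=0$ at both ends of each. Either $D$ has a strict constant sign inside $J$, or $J$ is a single cell $(k-1,k]$. So on each $J$, either $p$ is constant (type 0) or $p$ is proportional to $b$ (type 1). If both hold, choose either type.

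Since $D$ vanishes at the ends of $J$, we have $Q^{-1}\int_Jw^2/p=P^{-1}\int_Jp$. It follows that

$$\sqrt{QP}=\sum_J\Big(\int_J\frac{w^2}p\int_Jp\Big)^{1/2}. \tag{12}$$

According to its type, the term for $J$ equals

$$F_0(J)=\Big(|J|\int_Jbm\Big)^{1/2}\qquad\text{or}\qquad F_1(J)=\Big(\int_Jb\int_Jm\Big)^{1/2}.$$

Chebyshev's inequality gives $F_1(J)\le F_0(J)$ for $J\subset(0,\ell]$, where $b$ and $m$ are similarly ordered. It gives $F_0(J)\le F_1(J)$ for $J\subset(\ell,K]$, where they are oppositely ordered. Use $F_0$ for all of the former intervals and $F_1$ for all of the latter. At most one interval remains, and it keeps its type. We obtain a cut point $\xi\in[0,K]$ with

$$\sqrt{QP}\le\sum_{J\subset(0,\xi]}F_0(J)+\sum_{J\subset(\xi,K]}F_1(J). \tag{13}$$

Let $j=\max(1,\lceil\xi\rceil)$ and $\tilde p=1/v^{(j)}$. Then $\tilde p$ is constant on $(0,\xi]$ and equals $b$ on $(\xi,K]$. So the right side of (13) is the sum in (12) with $\tilde p$ in place of $p$. By Cauchy–Schwarz it is at most $(\sum w_k^2/\tilde p_k)^{1/2}(\sum\tilde p_k)^{1/2}$. Thus $\tilde p$ is also a maximizer. $\square$

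**Lemma 4** *Let $0<R\le2$ and $c>0$. Put $x_k=b_k+c$ and $s_k=b_k/x_k$. Then $\rho_K(s,v^{(j)})$ attains its maximum over $j$ at $j=1$ or $j=K$.*

**Proof:** Define

$$M_j=\sum_{k\le j}s_k^2,\qquad L_j=\sum_{j<k\le K}b_k,\qquad N_j=\sum_{j<k\le K}\frac{b_k}{x_k^2}.$$

For $j<K$, the numerators of (4) at $v^{(j)}$ and $v^{(j+1)}$ are the values of $(j\theta+L_j)(M_j/\theta+N_j)$ at $\theta=b_j$ and $\theta=b_{j+1}$. The second minus the first is

$$\Delta_j\Big(jN_j-\frac{L_jM_j}{b_jb_{j+1}}\Big).$$

This has the sign of $g_j-h_j$, where

$$g_j=\frac{x_{j+1}N_j}{L_j},\qquad h_j=\frac{M_j}{jb_js_{j+1}}.$$

We show that $g_j$ is nondecreasing and $h_j$ is nonincreasing. A rise in $\rho_K(s,v^{(j)})$ then cannot be followed by a fall, which proves the lemma.

First consider $g_j$. The quantity $L_j/x_{j+1}$ is the sum over $j<k\le K$ of $L_{k-1}/x_k-L_k/x_{k+1}$. Dividing this term by $b_k/x_k^2$ gives

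$$\gamma_k=x_k+\frac{L_k}{\eta_k},\qquad\text{where}\quad\eta_k=\frac{s_kx_{k+1}}{\Delta_k}=\frac{b_k}{\Delta_k}+s_k.$$

Both $b_k/\Delta_k$ and $s_k$ increase, so for $k<K$,

$$\gamma_k-\gamma_{k+1}\ge-\Delta_k+\frac{b_{k+1}}{\eta_k}=\Delta_k\Big(\frac{s_{k+1}}{s_k}-1\Big)\ge0.$$

By Lemma 1, $1/g_j$ is nonincreasing.

Next consider $h_j$. By Lemma 1 it suffices that

$$E_k=\frac{kb_ks_{k+1}-(k-1)b_{k-1}s_k}{s_k^2}=x_k\alpha_k+c\beta_k\frac{x_k}{x_{k+1}}$$

be nondecreasing, where

$$\beta_k=\frac{k\Delta_k}{b_k}=R\int_0^1(1+\tau/k)^{R-1}d\tau.$$

If $R\le1$, then $x_k$, $\alpha_k$, $\beta_k$ and $x_k/x_{k+1}=1-\Delta_k/x_{k+1}$ are all nondecreasing, and we are done.

If $1<R\le2$, write

$$E_k=c(\alpha_k+\beta_k)+\Big[b_k\alpha_k-\frac c{x_{k+1}}\beta_k\Delta_k\Big]. \tag{14}$$

As a function of $u=1/k\in(0,1]$, the sum $\alpha_k+\beta_k$ has derivative

$$-R(R+1)\int_0^1\tau(1-u\tau)^{R-1}d\tau+R(R-1)\int_0^1\tau(1+u\tau)^{R-2}d\tau\le-1+\frac{R(R-1)}2\le0.$$

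So the first term of (14) is nondecreasing in $k$.

The ratio $\Delta_k/(2k+1)$ is the slope of the concave function $z^{R/2}$ over $[k^2,(k+1)^2]$. Hence $\Delta_{k+1}\le\frac53\Delta_k$. Also $\beta_k$ and $c/x_{k+1}<1$ both decrease. From $k$ to $k+1$, the bracket in (14) therefore increases by at least $\Delta_k(\alpha_2-\frac23\beta_2)$. Finally,

$$\alpha_2-\tfrac23\beta_2=2-2^{-R}-\tfrac43\big((3/2)^R-1\big)$$

is concave in $R$, and equals $5/6$ at $R=1$ and $1/12$ at $R=2$. It is thus positive on $[1,2]$. $\square$

**Proof of Theorem 1:** For $v\in\mathcal V_K(R)$, both $b_kv_k$ and $1/v_k$ are nondecreasing. Chebyshev's inequality gives $(\sum b_kv_k)(\sum v_k^{-1})\le KS_K$. By Lemma 2,

$$\rho_K(\sqrt b,v)\le\Big(\frac1K\sum\sqrt{z_k}\Big)^{-2}\le\Big(\int_0^1\sqrt{(R+1)t^R}\,dt\Big)^{-2}=B(R).$$

It remains to prove (7). Suppose that both inefficiencies in (7) are at most $A<\infty$ for all large $K$. Replacing $w_k$ by $|w_k|$ does not increase them, so assume $w_k\ge0$. Let $p$ be either $1$ or $b$. Let $W_K$, $P_K$ and $Q_K$ be the partial sums of $w_k$, $p_k$ and $w_k^2/p_k$. For large $K$ we have $1\le P_KQ_K/W_K^2\le A$. Hence

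$$\log P_K=a\log K+O(1),\qquad\log Q_K=2\log W_K-a\log K+O(1), \tag{15}$$

where $a=1$ or $a=R+1$ respectively. For large $k$,

$$\Big(\frac{w_k}{W_k}\Big)^2\le A\,\frac{p_k}{P_k}\,\frac{w_k^2/p_k}{Q_k}\le A\log\frac{P_k}{P_{k-1}}\log\frac{Q_k}{Q_{k-1}}.$$

The first inequality with $p=1$ shows that $w_k/W_k\to0$. Given $\epsilon>0$, we therefore have $\log(W_k/W_{k-1})\le(1+\epsilon)w_k/W_k$ for all $k$ beyond some large $k_0$. Summing, and applying Cauchy–Schwarz,

$$\Big(\log\frac{W_K}{W_{k_0}}\Big)^2\le(1+\epsilon)^2A\log\frac{P_K}{P_{k_0}}\log\frac{Q_K}{Q_{k_0}}.$$

With (15), this shows that $\log W_K/\log K$ is bounded. As $\epsilon$ is arbitrary, any limit point $\gamma$ satisfies $\gamma^2\le Aa(2\gamma-a)$ for both values of $a$. Thus $\gamma>0$ and

$$1/A\le1-(1-a/\gamma)^2,\qquad a=1,\ R+1.$$

Since $(R+1)(1-1/\gamma)-(1-(R+1)/\gamma)=R$, one of the two values of $|1-a/\gamma|$ is at least $R/(R+2)$. Therefore $1/A\le1-R^2/(R+2)^2=1/B(R)$. $\square$

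**Proof of Theorem 2:** We first solve the problem for the two extreme profiles, for any $R>0$. Define $\lambda\in(0,1)$ by $1/\lambda=1+cK/S_K$, and let $\phi_\lambda(z)=z/(\lambda z+1-\lambda)$. Then $\Phi_K(c)=K^{-1}\sum\phi_\lambda(z_k)$. This is below $1$ by strict concavity, and tends to $1$ as $\lambda\to0$ or $\lambda\to1$. So $c_K$ exists. Likewise $\Phi(c)=\int_0^1\phi_\lambda(z(t))\,dt$, where $z(t)=(R+1)t^R$ and now $1/\lambda=1+(R+1)c$. So $c_*$ exists. Lemma 2, applied at each $\lambda$, gives

$$C_K(R)\le C(R),\qquad C_K(R)\to C(R). \tag{16}$$

Because $\lambda z+1-\lambda$ integrates to $1$ and is not proportional to $\sqrt z$, Cauchy–Schwarz gives $\int\phi_\lambda(z)>(\int\sqrt z)^2$. Thus $C(R)<B(R)$.

Take $c=c_K$ and its $\lambda$, with $x_k$ and $s_k$ as in Lemma 4. If $\sum\omega_k=1$, then

$$\lambda\rho_K(\omega,1)+(1-\lambda)\rho_K(\omega,1/b)=\lambda K\sum\frac{\omega_k^2}{s_k}\ge\frac{\lambda K}{\sum s_k}=C_K(R), \tag{17}$$

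with equality if and only if $\omega\propto s$. Hence $\rho_K^*(R)\ge C_K(R)$, and no other weights can attain this bound.

The equation $\Phi_K'(c_K)=0$ reads

$$\frac1{S_K}\sum s_k=\Big(\frac1K+\frac c{S_K}\Big)\sum\frac{b_k}{x_k^2}.$$

It gives $\rho_K(s,1/b)=S_K(\sum b_k/x_k^2)/(\sum s_k)^2=C_K(R)$. Equality in (17) then gives $\rho_K(s,1)=C_K(R)$ as well.

The sequence $s_k^2/b_k=b_k/(b_k+c)^2$ is unimodal, so Lemma 3 applies. For $R\le2$, Lemma 4 shows that the worst profile is $v^{(1)}=1/b$ or $v^{(K)}\propto1$. Both have inefficiency $C_K(R)$. $\square$

**Proof of Theorem 3:** Equations (16) and (17) hold for all $R$, so $\liminf\rho_K^*(R)\ge C(R)$.

For the upper bound put $x(t)=t^R+c_*$, $s(t)=t^R/x(t)$ and $w_k=s(k/K)$. By Lemma 3 we need only consider the profiles $v^{(j)}$. Define

$$H(\tau)=\int_0^1\max(t,\tau)^R\,dt\int_0^1\frac{s(t)^2}{\max(t,\tau)^R}\,dt\Big/\Big(\int_0^1s\Big)^2.$$

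Both integrands in the numerator extend continuously to $(t,\tau)\in[0,1]^2$, because the second is at most $t^R/c_*^2$. Therefore $\rho_K(w,v^{(j)})-H(j/K)\to0$ uniformly in $j$. The calculation following (17), with integrals for sums and $\Phi'(c_*)=0$, gives $H(0)=H(1)=C(R)$. It remains to show that $H$ is largest at an endpoint.

Let $M=\int_0^\tau s^2$, $L=\int_\tau^1t^R$ and $N=\int_\tau^1t^R/x^2$. Then $H\propto(\tau^{R+1}+L)(M\tau^{-R}+N)$. The derivative of this product is $R(\tau^RN-LM\tau^{-R-1})$. It has the sign of $g-h$, where $g=xN/L$ and $h=M/(\tau^{R+1}s)$, all evaluated at $\tau$. Now

$$\frac{(L/x)'}{N'}=x+\frac{RL}\tau,\qquad\frac{(\tau^{R+1}s)'}{M'}=(R+1)x+Rc_*.$$

The first ratio has derivative $-RL/\tau^2\le0$, and the second increases. By Lemma 1, $g$ is nondecreasing and $h$ is nonincreasing. Thus $H\le\max\{H(0),H(1)\}$.

For (10), write $\Phi(c)=(1+(R+1)c)J(c)$ with

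$$J(c)=\frac1R\int_0^1\frac{u^{1/R}}{u+c}\,du\le\frac{\log(1+1/c)}R.$$

Taking $c=1/(R\log R)$ gives $\Phi(c_*)\le(1+o(1))(\log R)/R$. In the other direction, $J(c)$ decreases and $cJ(c)$ increases. Treating $c\le1/R$ and $c\ge1/R$ separately, we find for every $c$ that

$$\Phi(c)\ge J(1/R)\ge R^{-1-1/R}\log\frac{R+1}2\sim\frac{\log R}R.\quad\square$$

**Proof of Theorem 5:** There are three steps. All error terms are uniform over $\mathcal D_K$.

*The square root rule.* Let $i$ be the last index with $v_i>K^{-1/2}$, and let $\tau=i/K$. Then

$$\sum v_k^{-1}\le K^{3/2}+\sum_{k>i}k=K^2\big((1-\tau^2)/2+o(1)\big).$$

If $i=K$, this and $\sum kv_k\le K^2$ give $\rho_K=o(K)$. If $i<K$, convexity gives $v_k\le K^{-1/2}+(i+1-k)_+/i$, so that $\sum kv_k\le K^2(\tau^2/6+o(1))$. Since $(\sum\sqrt k)^2\sim4K^3/9$,

$$\rho_K(\sqrt k,v)\le K\big(\tfrac3{16}\tau^2(1-\tau^2)+o(1)\big)\le K\big(\tfrac3{64}+o(1)\big).$$

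The profiles

$$v_k=\max\{1/k,\ (i+1-k)/i\} \tag{18}$$

belong to $\mathcal D_K$, and they attain this bound when $i\sim K/\sqrt2$.

*The minimax lower bound.* From here on we index the stages by $j=K-k$, and put $N=\lfloor K^{3/4}\rfloor$. Suppose that weights $\omega_j$ summing to $1$ have inefficiency at most $A$ on $\mathcal D_K$. The constant profile gives $\sum\omega_j^2\le A/K$. For $1\le h\le N$, take (18) with $i=K-1-h$. Its $j$'th variance is at least $(j-h)_+/K$, and its reciprocals sum to at least $h(K-h)$. Hence

$$\sum_j\omega_j^2(j-h)_+\le(1+o(1))A/h.$$

Let $\zeta_j=\max\{1,(j/m)^{3/2}\}$ for $j\le N$, and continue linearly with slope $\zeta_N-\zeta_{N-1}$. Then $\zeta_j=1+\sum_{h=m}^{N-1}d_h(j-h)_+$. The second differences $d_h$ are positive, with $d_m\sim3/(2m)$ and $d_h\sim\frac34m^{-3/2}h^{-1/2}$ uniformly for $h>m$. So $\sum d_h/h\sim3/m^2$.

For $j>N$ we have $\zeta_j\ge j\zeta_N/N$, and those terms contribute $O(m^{3/2}N^{-1/2}\log K)=o(m)$ to $\sum1/\zeta_j$. Therefore $\sum1/\zeta_j\sim3m$. By Cauchy–Schwarz,

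$$1\le\sum\omega_j^2\zeta_j\sum\zeta_j^{-1}\le(1+o(1))A\Big(\frac1K+\frac3{m^2}\Big)3m.$$

Thus $A\ge(1+o(1))m/18$, and $m/18\sim\sqrt{K/108}$.

*The minimax upper bound.* The stated weights have $\sum w_j\sim3m$ and $\sum w_j^2\sim3m/2$. Let $G_h=\sum_jw_j^2(j-h)_+$. Then $G_h\le G_0=O(m^2)$, and $G_h=0$ for $h\ge N$. For $h\ge1$,

$$G_h\le m^3\sum_{j=h+1}^\infty\frac{j-h}{(j-1)j(j+1)}=\frac{m^3}{2h}.$$

Let $u_j=Kv_{K-j}$. Then $u_j=u_0+\sum_{h\ge0}a_h(j-h)_+$ with $u_0\ge1$ and $a_h\ge0$. The slopes $\sigma_h=a_0+\dots+a_h$ satisfy $\sigma_N\le K/(K-1-N)=1+o(1)$. Put $P=\sum1/u_j$ and

$$Q=\sum w_j^2u_j=u_0\sum w_j^2+\sum_{h\le N}a_hG_h.$$

It suffices to show that $QP\le(1+o(1))m^3/2$.

Let $\Lambda=1+\log K$. For $j>h$ we have $u_j\ge\max\{1,\sigma_h(j-h)\}$. So for each $h$,

$$P\le(h+1)/u_0+\min(K,\Lambda/\sigma_h). \tag{19}$$

Using (19) in the $h$'th term, and bounding the resulting sum by an integral,

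$$P\sum_{h\le N}a_hG_h\le\sigma_N\Big(\frac{m^3}2+G_0\Big)+G_0\int_0^{\sigma_N}\min(K,\Lambda/\sigma)\,d\sigma\le(1+o(1))\frac{m^3}2,$$

because the integral is $O(\Lambda^2)$.

If $u_0P\le K^{7/8}$, the remaining part $Pu_0\sum w_j^2$ of $QP$ is $o(m^3)$, and we are done. Otherwise (19) with $h=N$ gives $\sigma_N=O(u_0\Lambda K^{-7/8})$. Then $\sum a_hG_h\le\sigma_NG_0=o(u_0m)$. Since $P\le K/u_0$, we get $QP\le(1+o(1))3mK/2\sim m^3/2$. $\square$
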